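# Cycles in Adversarial Training Cannot Be Removed by a Better First-Order Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training alternates an attack on the inputs with a gradient step on the weights. Deng, He, Huang and Su noted that a first-order attack might drive this process into a cycle, and asked how cycles can be removed. We show that no efficient attack removes them, provided it starts afresh at each step and succeeds on easy inner problems. For two-layer softplus networks with quadratic loss, a continuous attack that never causes a cycle must do as well on non-concave inner problems as on concave ones, which is NP-hard. For first-order attacks the result is unconditional. On one randomly rotated training set in dimension $d$, a single ReLU neuron cycles against every attack that makes at most $e^{cd}$ queries and correlates with the gradient on affine networks. The cycles occur from an open set of initial weights and persist as the learning rate tends to zero. We also find the exact attack radius at which the obstruction appears, and show that remembering earlier attacks removes it.

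## 1 Introduction

Adversarial training [15] aims to solve

$$\min_\theta \frac1n\sum_{i=1}^n\max_{\|\delta_i\|\le\varepsilon}L(\theta,x_i+\delta_i,y_i).$$

At each step an attack, usually projected gradient ascent from a random start, produces perturbations $\delta_i$. The weights then take a gradient step with these perturbations held fixed. The justification is Danskin's theorem: if the attack returns global maximizers, this is a subgradient step for the robust loss.

Practical attacks need not return global maximizers. Deng, He, Huang and Su [6] analyzed projected gradient ascent for a two-layer softplus network at random initialization. They showed that it converges quickly when $\varepsilon$ is small, and observed more complicated landscapes at larger input scales. They left open the full dynamics with weight updates, warned that it might be cyclic, and asked how to prevent this.

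The natural remedy is a better attack, with more steps, more restarts, or a different search rule. One might hope that preventing cycles is much easier than maximizing globally, since training only needs the attack to be consistent with some objective.

**Question 1.** *Is there an efficient attack under which adversarial training never cycles?*

Deng et al. also found that a small input scale helps at initialization. This suggests a second question about the whole course of training.

**Question 2.** *How small must the attack radius be for cycles to be avoidable?*

### 1.1 Our contributions

An attack that ignores the network causes no cycles, so we consider attacks that succeed at least on easy inner problems. For these, Sections 3 and 4 answer Question 1 in the negative.

**Theorem 1.1 (Informal).** *An attack that solves concave inner problems and never makes training cycle is a global maximizer of two-layer networks.*

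Such an attack cannot run in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with full access to the weights. For first-order attacks no complexity assumption is needed. One training set for one ReLU neuron defeats all of them, up to exponentially many queries.

Section 5 answers Question 2. Suppose the loss has a $\beta$-Lipschitz input gradient, of norm at least $G$ at the clean input. Then the critical radius is exactly $G/(2\beta)$. We also show that the standard attack prevents convergence when fitting a line to three points, and that an attack with memory avoids cycles.

### 1.2 Related work

**Convergence of adversarial training.** Existing analyses assume a strongly concave inner problem [21, 22] or an exact attack [14], or they bound the attacked loss of wide networks without proving that the weights converge [9, 23]. Latorre et al. [12] showed that one step need not decrease the robust loss when there are several global maximizers. Feng and Paudice [7] study oscillations caused by large steps. Our cycles come from the inexactness of the attack and survive vanishing steps.

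**Cycles in games.** Hsieh et al. [10] and Letcher [13] construct games in which broad classes of gradient-based methods fail to converge. Daskalakis et al. [4] prove hardness of finding local equilibria under constraints. In our setting the adversary is any algorithm, run to completion between weight updates, and an exact adversary would not cycle. Fiez et al. [8] obtain convergence by differentiating through the attack, which changes the training rule.

**Mechanism design.** The closest precedent we know for Theorem 1.1 comes from auctions. Rochet [20] characterizes truthful allocation rules by a condition on cycles. Nisan and Ronen [17] show that truthful VCG-based mechanisms that handle certain easy instances correctly must be optimal. Lemma 4.1 follows this line of thought.

Our proofs also adapt standard tools: confinement by a stiff potential [11], interpolation of stochastic recursions [3], ridge approximation [18], and hiding a random direction from an oracle [16].

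## 2 Preliminaries

**Notations.** Norms are Euclidean unless marked otherwise, and $\mathbb B=\{\delta\in\mathbb R^d:\|\delta\|\le\varepsilon\}$. A *loop* $\Gamma$ is a smooth embedded closed curve, with arclength parametrization $\Gamma(s)$. Near a loop, the *phase* $\varphi(\theta)$ is the parameter of the nearest point of $\Gamma$. Along a sequence with small steps we lift the phase to $\mathbb R$.

**Setup.** Unless stated otherwise, we use the model of [6]:

$$f(\theta,x)=\sum_{r=1}^m a_r\sigma(w_r\cdot x),\qquad \sigma(t)=\log(1+e^t),\qquad L(\theta,x,y)=(f(\theta,x)-y)^2.$$

All weights $\theta=(a,w_1,\dots,w_m)$ are trained by

$$\theta_{k+1}=\theta_k-h_k\sum_i\mu_i\nabla_\theta L(\theta_k,x_i+\delta_{i,k},y_i).\tag{1}$$

The $\mu_i$ are positive rationals. Up to a rescaling of the steps, they represent repeated examples. A *clean* example has $\delta_{i,k}=0$. An *attacked* example has $\delta_{i,k}=A(\theta_k,x_i,y_i)$.

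The *attack* $A$ is a measurable randomized map into $\mathbb B$. As in standard adversarial training, each call uses fresh randomness and has no memory of other calls. Its *force* at an example $(x,y)$ is

$$V(\theta)=\mathbb E_{\delta\sim A(\theta,x,y)}\nabla_\theta L(\theta,x+\delta,y).$$

We call $A$ *regular* if $V$ is continuous. Projected gradient ascent with a fixed number of steps is regular. Every attack becomes regular if it is run on a copy of the weights with arbitrarily small Gaussian noise added.

A *first-order attack with $Q$ queries* knows $x,y,\varepsilon$. It sees the network only through the value and gradient of $\delta\mapsto f(\theta,x+\delta)$ at $Q$ adaptively chosen points of $\mathbb B$. Its computation is otherwise unrestricted, and it need not be regular.

**Definition (Cycling).** Training *cycles* if there are an oriented loop $\Gamma$, an open set $\mathcal T\supset\Gamma$ and a speed $\omega>0$ with the following property. For every $\nu>0$ there is $\bar h>0$ such that, whenever

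$$\theta_0\in\mathcal T,\qquad \sum_k h_k=\infty,\qquad \sum_kh_k^2\le\bar h,$$

with probability at least $1-\nu$ the iterates stay in a tubular neighborhood of $\Gamma$ and

$$\varphi(\theta_k)-\varphi(\theta_j)\ge\omega\sum_{j\le i<k}h_i-1\qquad\text{for all }j<k.$$

The weights therefore travel around $\Gamma$ infinitely often, although the steps tend to zero.

## 3 Main Results

Fix an example $(x,y)$ with $d\ge3$, and write $g_\theta(\delta)=f(\theta,x+\delta)-y$ for the *residual*. Put $\kappa=1/(\|x\|_\infty+\varepsilon)$. Call a network *padded* if

- every hidden weight has its last two coordinates equal to zero, and
- the hidden weights include $0$ and $\pm\kappa e_j$ for $j\le d-2$.

Any network can be padded by adding two unused input coordinates and some neurons with zero output weight.

For a padded network, let $a^0$ place output weight $y/\log2$ on the zero neuron and nothing elsewhere. Let $\theta[t]$ have the hidden weights of $\theta$ and output weights $a^0+t(a-a^0)$. Its residual is $tg_\theta$, so for $t>0$ it poses the same inner problem as $\theta$. We measure the error of an attack by

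$$\operatorname{gap}(\theta)=\max_{\mathbb B}g_\theta^2-\int_0^1 2t\,\mathbb E\,g_\theta\big(A(\theta[t],x,y)\big)^2\,dt.$$

This is its expected suboptimality when it is shown the loss multiplied by a uniform random factor in $[0,1]$.

**Theorem 3.1 (Main Theorem).** *Let $\theta$ be padded, and suppose that $\nabla^2g_\theta\preceq\beta I$ and $g_\theta\ge3\beta\varepsilon^2$ on $\mathbb B$, for some $\beta>0$. There is a network $\theta^c$ with the same hidden weights whose residual is concave, nonnegative, and has the same maximum. For every regular attack, at least one of the following holds.*

1. *$\operatorname{gap}(\theta)\le\operatorname{gap}(\theta^c)$.*
2. *Training cycles on a finite training set consisting of the attacked example $(x,y)$ and clean examples.*

**Remark 1.** Deng et al. also assume a residual bounded away from zero. Our lower bound can be met by lowering $y$, which does not change the maximizers of $f$.

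**Remark 2.** Suppose $g_\theta$ has a strict local maximum that is not global. Projected gradient ascent with small steps and a uniform start is trapped there with positive probability. Its gap on $\theta^c$, however, tends to zero as the number of iterations grows. Running this attack long enough therefore forces alternative 2.

In the next statement, an algorithm may read real weights to polynomially many bits.

**Corollary 3.1 (White-box attacks).** *Take $x=0$ and $\varepsilon=1$, and consider padded networks whose weights and label have magnitude at most $d^7$. Let $A$ be a regular attack that runs in polynomial time on these networks. Suppose its gap is at most $1$ on those with concave nonnegative residual. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, alternative 2 holds for some architecture and label in infinitely many dimensions.*

For first-order attacks, a much weaker requirement suffices. Call an attack *$\gamma$-aligned* if

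$$\mathbb E[\delta\cdot\nabla_\delta f]\ge\gamma\varepsilon\|\nabla_\delta f\|$$

whenever, throughout the ball, $f$ is affine, $f>y$ and $\|\nabla_\delta L\|\ge1$. One normalized gradient step is $1$-aligned.

**Theorem 3.2 (First-order attacks).** *For every $\gamma\in(0,1]$ there is $c>0$ such that the following holds for $\varepsilon=1$ and all large $d$. There is a finite training set $\mathcal D$ for the single neuron $f(w,x)=\max(w\cdot x,0)$ with this property. For every $\gamma$-aligned first-order attack with at most $e^{cd}$ queries, and for all but an $e^{-cd}$ fraction of the rotations of the inputs of $\mathcal D$, training with every example attacked cycles.*

The derivative of the ReLU at zero may be given any value in $[0,1]$.

### 3.1 Our interpretation

An exact attack never causes a cycle on a softplus network (Proposition 5.2). Theorem 3.1 is a converse.

The mechanism has three stages. A peak of the loss grows while the attack cannot find it. The landscape then changes so that the peak is easy to find. Finally, training flattens the peak, at some cost to the fit of the other examples. Those examples restore the peak in hidden form, and the attack has forgotten where it was.

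The training sets are constructed for this purpose. The theorems rule out a general convergence guarantee. They do not say that cycling is typical for natural data.

## 4 Proof Sketch

A gradient field has zero circulation around every closed curve. The first lemma shows that any excess error on a non-concave problem appears as circulation.

**Lemma 4.1 (Error gives circulation).** *Under the assumptions of Theorem 3.1, a network $\theta^c$ with the stated properties exists such that every attack satisfies*

$$\oint V\cdot d\theta\ \ge\ \operatorname{gap}(\theta)-\operatorname{gap}(\theta^c)$$

*around the triangle $\theta[0]\to\theta^c\to\theta\to\theta[0]$.*

Circulation alone does not produce a cycle, since the weights may leave the curve or stop on it. We use one potential to hold them near the curve and another to spread the force evenly along it. Call $U$ a *track* for $\Gamma$ if, near $\Gamma$, it is smooth, vanishes on $\Gamma$, and satisfies $U\ge c\operatorname{dist}(\cdot,\Gamma)^2$ for some $c>0$.

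**Lemma 4.2 (Circulation gives rotation).** *Let $p$ be continuous on a loop $\Gamma$, with $\oint p\,ds>0$. There are $\omega>0$ and a smooth function $\Phi_0$ on $\Gamma$ with the following property. Fix a track $U$, a smooth extension $\Phi$ of $\Phi_0$, and $B,r>0$. For all large $\lambda$, every recursion*

$$\theta_{k+1}=\theta_k-h_k\big(\lambda\nabla U(\theta_k)+\nabla\Phi(\theta_k)+v_k+\eta_k\big)$$

*cycles, provided that the following two conditions hold.*

- *While $\theta_k$ is within $r$ of $\Gamma$, we have $\|v_k\|\le B$, $\|\eta_k\|\le\omega/2$ and $\mathbb E[v_k\mid\text{past}]=V(\theta_k)$.*
- *Whenever $\|\theta-\Gamma(s)\|\le r$,*
$$V(\theta)\cdot\Gamma'(s)\ge p(s).\tag{2}$$

*The threshold for $\lambda$ does not depend on $V$.*

The two potentials must come from training data. Because $\sigma(w\cdot x)$ is symmetric in $w$ and $x$, a data set acts as a network whose inputs are the hidden weights. This lets us confine one neuron to a small closed curve. Further examples make the output layer follow that neuron.

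**Lemma 4.3 (Data build the track).** *Let $V$ be continuous and have nonzero circulation around a triangle of padded networks with common hidden weights. Then there is a loop $\Gamma$ with $\oint_\Gamma V\cdot d\theta>0$, and a track $U$, with the following property. Every smooth $\Phi_0$ on $\Gamma$ has a smooth extension $\Phi$ such that, for every integer $\lambda\ge1$, the field $\nabla(\lambda U+\Phi)$ is a uniform limit of gradients of clean training losses on a fixed neighborhood of $\Gamma$.*

These three lemmas prove Theorem 3.1. For Theorem 3.2 we need a bound (2) that is the same for all attacks. Alignment supplies it on one part of the loop, and the next lemma supplies it on another.

**Lemma 4.4 (A hidden direction).** *Fix a first-order attack with $Q$ queries, an example, a function $f_0$ on $\mathbb B$, a unit vector $e$, and $\zeta,\nu\in(0,1)$. Let $z$ be a uniform unit vector orthogonal to $e$. With probability at least*

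$$1-(Q+1)\nu^{-1}e^{-(d-1)\zeta^2/2},$$

*the following holds. For every function whose values and gradients agree with those of $f_0$ outside the cap $\{z\cdot\delta>\zeta\varepsilon\}$, the attack outputs a point of the cap with probability at most $\nu$.*

## 5 Implications and Extensions

### 5.1 Scale and convergence

Let $\mathcal C(G,\beta)$ be the class of functions $\ell$ on $\mathbb B$ with $\beta$-Lipschitz gradient and $\|\nabla\ell(0)\|\ge G>0$. In this subsection, a *model* consists of

- a loss $L(\theta,\delta)$ with locally Lipschitz gradient and $L(\theta,\cdot)\in\mathcal C(G,\beta)$ for all $\theta$, and
- a smooth term $R(\theta)$ representing the other examples.

Training descends $L+R$, and the attack queries $L(\theta,\cdot)$.

**Theorem 5.1 (The critical radius).**

*(a) Suppose $\varepsilon<G/(2\beta)$, and put $\rho=\beta\varepsilon/(G-\beta\varepsilon)<1$. Then $Q$ iterations of $\delta\leftarrow\varepsilon\nabla\ell(\delta)/\|\nabla\ell(\delta)\|$ from zero come within $\varepsilon\rho^Q$ of the global maximizer of any $\ell\in\mathcal C(G,\beta)$. In every model, every bounded run with this attack, $\sum h_k=\infty$ and $\sum h_k^2<\infty$ satisfies*

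$$\limsup_{n\to\infty}\frac{\sum_{k<n}h_k\|(\theta_{k+1}-\theta_k)/h_k\|^2}{\sum_{k<n}h_k}=O(\rho^{2Q}).$$

*(b) Suppose $\varepsilon>G/(2\beta)$. There are $\alpha,c,\omega>0$, depending only on $G,\beta,\varepsilon$, and for all large $d$ a random model with two weights, with the following property. Consider any first-order attack with at most $e^{cd}$ queries whose expected suboptimality on concave members of $\mathcal C(G,\beta)$ is at most $\alpha$. With probability at least $1-e^{-cd}$ over the model, training cycles at speed $\omega$.*

Below the threshold, a few queries make any persistent motion exponentially slow. Above it, exponentially many queries do not slow it down. The estimates of Deng et al. give $G=\Omega(1)$ and $\beta=O(\log m)$ at initialization, so their radius $O((\log m)^{-2})$ falls under (a). The tractability in (a) is a form of Polyak's convexity principle [19]. The new part is the matching obstruction in (b).

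### 5.2 An example with three points

For the standard attack, convergence can fail even when the robust objective is strongly convex.

**Proposition 5.1.** *Fit $f=wx+b$ with quadratic loss to the points $(-10,0)$, $(-10,0)$ and $(26.1,\,99.1)$, with $\varepsilon=18$. Attack each point by projected gradient ascent, started uniformly and run to convergence. Every trajectory of the mean training flow is bounded. None converges, except the constant trajectory at $(w,b)=(1,\,26.2)$.*

The mean flow is the differential equation driven by the expected update in (1). On the line $w=0$, it may use any convex combination of the one-sided limits.

### 5.3 Removing cycles with memory

Given an attack and $\alpha>0$, define its *replay version* as follows. Keep a pool of perturbations for each example, initially $\{0\}$. At each step, run the attack and add its output if that output beats every pool member by at least $\alpha$. Train on the best member of the pool. This is the exchange idea of Blankenship and Falk [1].

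**Proposition 5.2.** *For softplus networks, training never cycles under an exact attack, or under the replay version of any attack.*

Thus the absence of memory is an essential hypothesis of our theorems.

## 6 Conclusions and Future Work

For memoryless attacks that solve concave problems, preventing cycles on all training sets is as hard as global maximization. For first-order attacks on smooth losses, the obstruction begins exactly at radius $G/(2\beta)$.

Two questions remain. Our bound on the replay pool is exponential in the dimension, and we do not know whether polynomial memory suffices. It is also open whether natural data produce cycles from random initialization.

# Appendix

## A Omitted Proofs

### A.1 Proof of Lemma 4.1

Write $g=g_\theta$, let $\delta^*$ maximize $g$, and put $M=g(\delta^*)^2$. The function $\psi(t)=\sigma(t)+\sigma(-t)$ satisfies $1/3\le\psi''\le1/2$ on $[-1,1]$. Define

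$$P(\delta)=\kappa^{-2}\sum_{j\le d-2}\psi\big(\kappa(x_j+\delta_j)\big),\qquad D(\delta)=P(\delta)-P(\delta^*)-\nabla P(\delta^*)\cdot(\delta-\delta^*).$$

Then $0\le D\le\|\delta-\delta^*\|^2/4\le\varepsilon^2$, and $\nabla^2D\succeq I/3$ on the first $d-2$ coordinates. Since $\sigma(t)-\sigma(-t)=t$, the function $D$ is a linear combination of the padding neurons.

Hence $q=g-3\beta D$ is the residual of a network $\theta^c$ with the same hidden weights. It is concave, satisfies $0\le q\le g$, and equals $g$ at $\delta^*$.

Along the segment from $\theta[0]$ to $\theta$, the loss at a fixed $\delta$ is $t^2g(\delta)^2$. Therefore

$$\int_{\theta[0]}^{\theta}V\cdot d\theta=\int_0^12t\,\mathbb E\,g\big(A(\theta[t],x,y)\big)^2dt=M-\operatorname{gap}(\theta).$$

Likewise, the integral from $\theta[0]$ to $\theta^c$ is $M-\operatorname{gap}(\theta^c)$.

Along the segment from $\theta^c$ to $\theta$, the loss $(q+t(g-q))^2$ is nondecreasing in $t$ at every $\delta$. This edge contributes a nonnegative amount, whatever the attack returns. Adding the three edges proves the lemma. ∎

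### A.2 Proof of Lemma 4.2

Choose a smooth $\tilde p\le p$ with positive mean, and call this mean $3\omega$. Define $\Phi_0$ by $\Phi_0'=3\omega-\tilde p$. It is periodic, and $\Phi_0'+p\ge3\omega$.

**Geometry.** Write $\Delta=\operatorname{dist}(\theta,\Gamma)$. The gradient of $U$ vanishes on $\Gamma$. Its Hessian there annihilates $\Gamma'$ and is positive definite on the normal space. After shrinking $r$, Taylor's formula gives constants $c,C>0$ such that, for $\Delta\le r$,

$$\|\nabla U\|\ge c\sqrt U,\qquad \|\nabla\varphi-\Gamma'(\varphi)\|\le C\Delta,\qquad|\nabla U\cdot\nabla\varphi|\le C\Delta^2.\tag{3}$$

Put $B'=B+\sup_{\Delta\le r}\|\nabla\Phi\|+\omega$ and

$$\mathcal T=\{\Delta<r,\ \sqrt U<2B'/(c\lambda)\}.$$

On $\mathcal T$ we have $\Delta=O(1/\lambda)$. Take $\lambda$ large enough that $\Delta\le r/2$ there.

**Noise.** Let $N_k=\sum_{j<k}h_j(v_j-V(\theta_j))$, stopped when the iterates leave the $r$-neighborhood. By Doob's inequality, for any $\xi>0$,

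$$\mathbb P\Big(\sup_k\|N_k\|>\xi\Big)\le B^2\bar h/\xi^2.$$

Work outside this event. Let $\tilde\theta(t)$ interpolate the points $\theta_k+N_k$ linearly, spending time $h_k$ on step $k$.

Until $\tilde\theta$ leaves $\mathcal T$, it is within $\xi+O_\lambda(\sqrt{\bar h})$ of the current iterate $\theta_k$. Choose $\xi$, and then $\bar h$, so small that the failure probability is at most $\nu$, this distance is at most $r/2$, and

$$\tilde\theta'=-\lambda\nabla U(\tilde\theta)-\nabla\Phi(\tilde\theta)-V(\theta_k)-\eta(t),\qquad\|\eta(t)\|\le\omega.$$

**Confinement and rotation.** At a first visit to $\partial\mathcal T$, (3) would give the left derivative

$$\frac{d}{dt}U(\tilde\theta)\le-\|\nabla U\|\big(\lambda\|\nabla U\|-B'\big)<0.$$

This is impossible, so $\tilde\theta$ stays in $\mathcal T$. By (2) and (3), for large $\lambda$,

$$\frac d{dt}\varphi(\tilde\theta)\le-(\Phi_0'+p)+\omega+O(1/\lambda)\le-\omega.$$

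For small $\xi$, the phases of $\theta_k$ and $\theta_k+N_k$ differ by less than $1/2$. Reversing the orientation of $\Gamma$ gives cycling. ∎

### A.3 Proof of Lemma 4.3

**Step 1: approximation.** Let $K\subset\mathbb R^d$ be compact with $K\cap(-K)=\emptyset$. We claim that any function smooth near $K$ is a $C^1$ limit, on a neighborhood of $K$, of finite sums $\sum_jc_j\sigma(w\cdot\xi_j)$.

Difference quotients in $\xi$ at $\xi=0$ show that the closure of these sums contains $\sigma^{(|\alpha|)}(0)w^\alpha$ for every multi-index $\alpha$. All even derivatives of $\sigma$ at zero are nonzero, because $\sigma(0)=\log2$ and $\sigma'(t)=(1+\tanh(t/2))/2$. The closure thus contains all even polynomials. The given function has a smooth even extension, which is a $C^1$ limit of even polynomials on compact sets. This proves the claim.

**Step 2: a small planar loop.** Perturb the hidden weights slightly, keeping their last two coordinates zero, so that they are distinct and $w_r+w_{r'}\ne0$ for all $r,r'$. By continuity, the circulation remains nonzero.

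By Step 1, the vectors $(\sigma(w_r\cdot u))_{r\le m}$ span $\mathbb R^m$. Choose $u_1,\dots,u_m$, with last two coordinates zero, such that the matrix $S_{ir}=\sigma(w_r\cdot u_i)$ is invertible. Use $Sa$ as coordinates on the output weights.

We claim that some point $\bar a$, with all entries nonzero, has in every neighborhood a coordinate rectangle with nonzero circulation. Otherwise the output-weight part of $V$ would locally be a gradient on each open orthant of $a$-space. It would then be a gradient on the whole open orthant, which is convex. By continuity, its circulation would vanish around every polygon in a closed orthant. The hyperplanes $a_r=0$ cut the original triangle into such polygons, a contradiction.

Take such a rectangle very close to $\bar a$, with center $a^\circ$. Relabel the $u_i$ so that it is parallel to the first two coordinate axes. Rounding its corners and choosing an orientation gives a loop $a(s)$ with positive circulation. No $a_r(s)$ vanishes.

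**Step 3: one neuron records the position.** Put

$$b(s)=\frac{S(a^\circ-a(s))}{a_1(s)}\in\mathbb R^2\times\{0\}.$$

Then

$$1+(S^{-1}b)_1=a_1^\circ/a_1\ne0,\qquad a=a^\circ-a_1S^{-1}b.\tag{4}$$

So $a$ is a smooth function of $b$, and $b(s)$ is an embedded closed curve. Since $b$ is small, the equations

$$\sigma(w_1\cdot u_i+t_i(s))=\sigma(w_1\cdot u_i)+b_i(s),\qquad i=1,2,$$

define an embedded closed curve $t(s)$ in $\mathbb R^2$.

For large $\Lambda$, let $\Gamma$ be the loop of networks $\theta(s)$ with output weights $a(s)$ and first hidden weight

$$w_1+\Lambda^{-1}\big(t_1(s)e_{d-1}+t_2(s)e_d\big).$$

The other hidden weights stay fixed. As $\Lambda\to\infty$, this loop converges in $C^1$ to the loop of Step 2. Its circulation is therefore positive for large $\Lambda$.

Let $K_1$ be the curve traced by the first hidden weight, and let $K_r=\{w_r\}$ for $r\ge2$. Fix $\Lambda$ large enough that these sets are also disjoint and their union $K$ satisfies $K\cap(-K)=\emptyset$.

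Define examples by

$$x_1=u_1+\Lambda e_{d-1},\qquad x_2=u_2+\Lambda e_d,\qquad x_i=u_i\ \ (i\ge3),\qquad y_i=(Sa^\circ)_i.$$

Their feature matrix at $\theta(s)$ is $S+b(s)e_1^\top$. It maps $a(s)$ to $Sa^\circ$, so every network on $\Gamma$ fits these examples exactly. By (4) and the matrix determinant lemma, it is invertible.

**Step 4: the potentials.** Now let all weights vary near $\Gamma$, and set

$$U(\theta)=\sum_r|a_r|\operatorname{dist}(w_r,K_r)^2+\sum_i(f(\theta,x_i)-y_i)^2.$$

This function is smooth and vanishes on $\Gamma$. Given $\theta$, choose $s$ according to the point of $K_1$ nearest to $w_1$. The hidden weights of $\theta$ and $\theta(s)$ differ by $O(\sqrt U)$. Invertibility of the feature matrix then gives $\|a-a(s)\|=O(\sqrt U)$. Thus $U$ is a track.

The first hidden weight determines the point of $\Gamma$, and $a_1\ne0$. So $\Phi_0$ has an extension $\Phi=a_1\chi(w_1)$ with $\chi$ smooth. The signs of the $a_r$ are constant and the $K_r$ are disjoint. Hence there is one function $H$, smooth near $K$, with

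$$\lambda U+\Phi=\lambda\sum_i(f(\theta,x_i)-y_i)^2+\sum_ra_rH(w_r).$$

The first term is a clean training loss. By Step 1, the second is a $C^1$ limit of sums $\sum_jc_jf(\theta,\xi_j)$. Finally,

$$\mu\Big(f(\theta,\xi_j)+\frac{c_j}{2\mu}\Big)^2=c_jf(\theta,\xi_j)+\mu f(\theta,\xi_j)^2+\text{constant}.\tag{5}$$

Letting rational $\mu\downarrow0$ completes the proof. ∎

### A.4 Proof of Theorem 3.1 and Corollary 3.1

Suppose alternative 1 fails. Lemma 4.1 gives a triangle with positive circulation, and Lemma 4.3 gives $\Gamma$ and $U$. Let $p(s)$ be $V(\Gamma(s))\cdot\Gamma'(s)$ minus half its mean. Continuity gives (2) for small $r$.

Take $\omega$ and $\Phi_0$ from Lemma 4.2, the extension $\Phi$ from Lemma 4.3, and a large integer $\lambda$. Choose clean examples whose total gradient is within $\omega/2$ of $\nabla(\lambda U+\Phi)$ near $\Gamma$. Add $(x,y)$ with weight one. Recursion (1) then satisfies Lemma 4.2, so it cycles. ∎

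For the corollary we use the standard reduction from Max-Cut to an operator norm. Take a graph with $d-2$ edges and no isolated vertices. Let $J$ be its signed vertex-edge incidence matrix, with two zero columns appended. For a sign vector $s$ we have $\|J^\top s\|=2\sqrt{\operatorname{cut}(s)}$. Hence

$$\max_{\mathbb B}\|J\delta\|_1=2\sqrt{\mathrm{OPT}}.$$

Put $k=8d^2$, and pad the network $f(\delta)=\sum_v\psi(k(J\delta)_v)$. It satisfies

$$k\|J\delta\|_1\le f(\delta)\le k\|J\delta\|_1+4d,\qquad\nabla^2f\preceq\beta I,\qquad\beta=64d^5.$$

Take $y=-3\beta$. The label and the weights of $\theta$, $\theta^c$ and their rescalings are $O(d^6)$. If $d$ is large and alternative 2 fails, then $\operatorname{gap}(\theta)\le\operatorname{gap}(\theta^c)\le1$.

Sample $t\in[0,1]$ with density $2t$, run the attack on $\theta[t]$, and output $s=\operatorname{sign}(J\delta)$, breaking ties arbitrarily. If $s$ is not a maximum cut, then

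$$\|J\delta\|_1\le2\sqrt{\mathrm{OPT}-1}\le2\sqrt{\mathrm{OPT}}-d^{-1/2}.$$

In that case $\max f-f(\delta)\ge8d^{3/2}-4d\ge4$. The residual is at least one, so the loss is suboptimal by at least $8$. By Markov's inequality, this has probability at most $1/8$.

If alternative 2 failed in all large dimensions, we would thus solve Max-Cut in randomized polynomial time. ∎

### A.5 Proof of Lemma 4.4 and Theorem 3.2

Run the attack on $f_0$. Its queries and output are independent of $z$. The spherical cap bound [2] states that $\mathbb P(z\cdot u>t)\le e^{-nt^2/2}$ for $z$ uniform on $\mathbb S^{n-1}$ and $\|u\|\le1$. So this run meets the cap with probability at most $(Q+1)e^{-(d-1)\zeta^2/2}$.

By Markov's inequality, the conditional probability given $z$ is at most $\nu$, outside the stated fraction of directions. A run that avoids the cap is unchanged when $f_0$ is replaced by any function in the lemma. This proves Lemma 4.4. ∎

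We turn to the theorem. Put $\zeta=\gamma/20$ and take orthonormal vectors $e,e',z$. The construction depends only on this frame and $\gamma$, and it rotates with the frame.

**Step 1: the main example.** Let $x_0=e/\zeta$, with label $-Y$ and weight $1/(2Y)$, where $Y\ge1/\zeta$ is a large integer. Its contribution to the gradient is

$$\chi\,(x_0+\delta)+O(1/Y),$$

where $\chi\in[0,1]$ is the ReLU derivative at $w\cdot(x_0+\delta)$. We apply Lemma 4.2 with $v_k=\chi\,(x_0+\delta)$, whose mean we call $V(w)$.

Consider the affine plane of weights $w(b,v)=\zeta be+vz+\zeta^3e'$. For a displacement in this plane,

$$V\cdot\Delta w=\mathbb E\Big[\chi\,\big(\Delta b\,(1+\zeta\,e\cdot\delta)+\Delta v\,z\cdot\delta\big)\Big].\tag{6}$$

Take the quadrilateral whose successive vertices $(b,v)$ are

$$\big((1+\zeta)\zeta,\ \zeta\big),\qquad(1+\zeta,\ 1),\qquad(-\zeta,\ 1),\qquad(-\zeta^2,\ \zeta).$$

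Let $E_1,\dots,E_4$ be its edge vectors in weight space. We bound $V\cdot E_j$ on a neighborhood in $\mathbb R^d$ of edge $j$. These neighborhoods do not depend on the attack.

*Edge 1.* Here $b=(1+\zeta)v$ and $\|w\|^2\le(1+2\zeta^2)v^2<b^2$. The neuron is active, and hence affine, on the whole ball. Also $\|\nabla_\delta L\|\ge2Y\|w\|>1$, and $w/\|w\|$ is at distance less than $2\zeta$ from $z$. Alignment gives $\mathbb E[z\cdot\delta]\ge\gamma-2\zeta$. By (6),

$$V\cdot E_1\ge(1-\zeta)(1-\zeta^2+\gamma-2\zeta)\ge1+\gamma-5\zeta.$$

*Edge 2.* Whatever the attack does,

$$V\cdot E_2\ge-(1+2\zeta)(1+\zeta)\ge-1-4\zeta.$$

*Edge 3.* Here $b=-\zeta v$, so $w\cdot(x_0+\delta)\le v(z\cdot\delta-0.9\zeta)$. Near this edge, the neuron is inactive outside the cap $\{z\cdot\delta>\zeta/2\}$.

Under a random rotation, conditionally on $e$, the vector $z$ is uniform on the unit sphere of $e^\perp$. Apply Lemma 4.4 with $f_0=0$, cap parameter $\zeta/2$ and $\nu=\zeta$. For $c=\zeta^2/20$ and large $d$, it gives $\mathbb E\chi\le\zeta$ for all but an $e^{-cd}$ fraction of rotations. The factor multiplying $\chi$ in (6) has magnitude at most $1-\zeta^3$. Thus $V\cdot E_3\ge-\zeta$.

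*Edge 4.* Here $\Delta b>0$ and $\Delta v=0$, so $V\cdot E_4\ge0$.

The four bounds sum to $\gamma-10\zeta>0$. Since $\|V\|\le1+1/\zeta$, rounding the corners slightly gives a planar loop $\Gamma$ and a continuous $p$ with positive integral satisfying (2). Neither depends on the attack.

**Step 2: the potentials.** Put $n=e'/\zeta^3$, so that $\Gamma$ lies in the hyperplane $w\cdot n=1$. Let $\pi(w)=w/(w\cdot n)$. Extend the function $\Phi_0$ of Lemma 4.2 smoothly to this hyperplane, and set

$$U(w)=(w\cdot n-1)^2+(w\cdot n)\operatorname{dist}(\pi(w),\Gamma)^2,\qquad\Phi(w)=(w\cdot n)\Phi_0(\pi(w)).$$

Since $\|w-\pi(w)\|=O(|w\cdot n-1|)$, the function $U$ is a track. Fix a large integer $\lambda$. Near $\Gamma$,

$$\lambda U+\Phi=\lambda(w\cdot n-1)^2+(w\cdot n)H(\pi(w))$$

for a smooth function $H$. The first term is the loss of the example $(n,1)$ with weight $\lambda$.

For the second term, approximate $H$ in $C^1$ by a polynomial. Write that polynomial as a finite sum of univariate polynomials $P_j(\xi_j\cdot u)$. Replace each $P_j$ by its piecewise linear interpolant on a fine mesh. Values and slopes converge uniformly, and every jump in slope is of the order of the mesh.

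On the relevant bounded range, each interpolant is a linear combination of a constant and hinges $(\xi_j\cdot u-t)_+$. Near $\Gamma$ we have $w\cdot n=(w\cdot n)_+$ and

$$(w\cdot n)\big(\xi_j\cdot\pi(w)-t\big)_+=\big(w\cdot(\xi_j-tn)\big)_+.$$

The second term is therefore approximated, together with its gradient, by a linear combination of outputs of the neuron. Identity (5) turns these into training examples.

**Step 3: attacking every example.** Replace each auxiliary example $(\xi,y)$ of weight $\mu$ by $(\Lambda\xi,\Lambda y)$ of weight $\mu/\Lambda^2$, for a large integer $\Lambda$. By homogeneity, an attack on the new example amounts to moving $\xi$ by at most $1/\Lambda$.

Such a move can change the ReLU derivative only if $|w\cdot\xi|=O(1/\Lambda)$. For large $\Lambda$, this affects at most one knot of each interpolant. The resulting gradient error is of the order of the mesh. All other errors caused by these attacks vanish as $\Lambda\to\infty$.

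Choose, in order, the polynomial, the mesh, the weights in (5), $\Lambda$ and $Y$. The total error is then at most $\omega/2$ near $\Gamma$, for all outputs of the attack. Lemma 4.2 gives cycling. ∎

### A.6 Proof of Theorem 5.1

**(a)** We have $\|\nabla\ell\|\ge G-\beta\varepsilon$ on $\mathbb B$. On vectors of at least this norm, $u\mapsto\varepsilon u/\|u\|$ is $\varepsilon/(G-\beta\varepsilon)$-Lipschitz. The iteration is therefore a $\rho$-contraction.

Its fixed point satisfies $\|\delta^*\|=\varepsilon$ and $\nabla\ell(\delta^*)=\lambda\delta^*$ with $\lambda>\beta$. For $\delta\in\mathbb B$ we have $\delta^*\cdot(\delta-\delta^*)\le-\|\delta-\delta^*\|^2/2$. Hence

$$\ell(\delta)\le\ell(\delta^*)-\tfrac12(\lambda-\beta)\|\delta-\delta^*\|^2,$$

and $\delta^*$ is the unique global maximizer.

In a model, contraction makes $\delta^*$ locally Lipschitz in $\theta$. By Danskin's theorem, $F=\max_\delta L+R$ has locally Lipschitz gradient. Along a bounded run, $u_k=(\theta_k-\theta_{k+1})/h_k$ is within $C\rho^Q$ of $\nabla F(\theta_k)$. Thus

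$$F(\theta_{k+1})\le F(\theta_k)-\tfrac12h_k\big(\|u_k\|^2-C^2\rho^{2Q}\big)+O(h_k^2).$$

Summing proves (a).

**(b)** Put $b=G/(2\beta)<\varepsilon$ and $\tau=\sqrt{\varepsilon^2-b^2}$. Let $z$ be a uniform unit vector orthogonal to $e_1$. For small $\zeta>0$, set $H(t)=\frac\beta2(t-\zeta\varepsilon)_+^2$ and

$$\ell_0=G\delta_1-\tfrac\beta2\delta_1^2,\qquad\ell_1=\ell_0+H(\tau)+H'(\tau)(z\cdot\delta-\tau),\qquad\ell_2=\ell_0+H(z\cdot\delta).$$

All convex combinations of these functions lie in $\mathcal C(G,\beta)$. The first two functions are concave, and $\ell_1\le\ell_2$ by convexity of $H$. Because $b<\varepsilon$,

$$\ell_0=\beta b^2+\tfrac\beta2\delta_1^2-\beta(\delta_1-b)^2<\beta b^2+\tfrac\beta2\varepsilon^2\qquad\text{on }\mathbb B.$$

On the other hand, $\ell_1(be_1+\tau z)\to\beta b^2+\frac\beta2\varepsilon^2$ as $\zeta\to0$. Fix $\zeta$ so that $\Delta=\max\ell_1-\max\ell_0>0$. This number does not depend on $d$ or $z$.

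We bound the expected derivative of the loss along the triangle $\ell_0\to\ell_1\to\ell_2\to\ell_0$.

*First edge.* The function $M(t)=\max_{\mathbb B}(\ell_0+t(\ell_1-\ell_0))$ is $D$-Lipschitz on $\mathbb R$, with $D=2\beta\varepsilon^2$. For $t\in[0,1]$ the attack is $\alpha$-accurate. Comparing its output at $t$ with the maximum at $t-s$, for $s>0$, gives

$$\mathbb E(\ell_1-\ell_0)(\delta)\ge p_1(t):=\frac{M(t)-M(t-s)-\alpha}{s}.$$

With $s=\Delta/(4D)$ and $\alpha=s\Delta/4$,

$$\int_0^1p_1\ge\Delta-Ds-\alpha/s=\Delta/2.$$

*Second edge.* The derivative is at least $p_2=0$.

*Third edge.* The losses agree with $\ell_0$ outside the cap $\{z\cdot\delta>\zeta\varepsilon\}$, and $0\le\ell_2-\ell_0\le\beta\varepsilon^2/2$. For small $c$ and large $d$, Lemma 4.4 gives the lower bound $p_3=-\Delta/4$, with probability at least $1-e^{-cd}$ over $z$.

For $\theta\in\mathbb R^2$ near the unit circle, let $L(\theta,\cdot)$ traverse this triangle as the polar angle $\varphi$ makes one turn. On each edge use a smooth nondecreasing parameter $t(\varphi)$ that is constant near the endpoints. Extend the model to the plane by blending it with $\ell_0$.

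The expected angular derivative is bounded, and it is at least $t'(\varphi)p_j(t(\varphi))$. This lower bound is continuous and has integral at least $\Delta/4$. After subtracting a small constant, it satisfies (2) for the unit circle. Apply Lemma 4.2 with $U=(\|\theta\|-1)^2$, and take $R=\lambda U+\Phi$ near the circle. ∎

### A.7 Proof of Propositions 5.1 and 5.2

**Proposition 5.1.** Write $u=wx+b-y$ and $v=\varepsilon|w|$. For $w\ne0$, the attack started at $\delta_0$ ends with $w\delta=v\operatorname{sign}(u+w\delta_0)$. The mean of this sign is $u/v$ clipped to $[-1,1]$. Half the mean gradient in $(b,w)$ is therefore $(F,\ xF+\varepsilon\operatorname{sign}(w)H)$, where

$$(F,H)=\begin{cases}(2u,\ v+u^2/v),&|u|<v,\\(u+v\operatorname{sign}u,\ |u|+v),&|u|\ge v.\end{cases}$$

Its inner product with $(b,w)$ is at least $u^2+v^2-|y|(|u|+v)$. So all trajectories are bounded.

Index the repeated point by 1 and the other point by 2. An equilibrium with $w\ne0$ satisfies

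$$F_2=-2F_1,\qquad36.1\cdot2F_1=18\operatorname{sign}(w)(2H_1+H_2).$$

If $w<0$, then $u_1<0<u_2$, contradicting $u_2-u_1=36.1w-99.1$. Hence $w>0$, $u_1>0>u_2$, and

$$\frac{H_1}{F_1}+\frac{H_2}{|F_2|}=2+\frac1{180}.$$

With $t=|u|/v$, each ratio equals $(t+1/t)/2$ for $t<1$ and equals $1$ otherwise. It follows that $t_1\ge0.9$. Then $|F_2|\ge3.6v$, so $t_2>1$, which forces $t_1=0.9$. Solving gives $(w,b)=(1,26.2)$.

An equilibrium on $w=0$ would require $u_2=-2u_1$ and $36.1|u_2|\le36|u_2|$. This is impossible because the labels differ.

At the unique equilibrium, half the total mean gradient has the following Jacobian in $(b,w)$:

$$\begin{pmatrix}5&-31.9\\32.9&-59.27\end{pmatrix}.$$

Its trace is negative and its determinant is $753.16>0$. The equilibrium is thus a source for the descent flow. A convergent trajectory must converge to an equilibrium, so only the constant trajectory converges. ∎

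**Proposition 5.2.** Consider a bounded run. The loss is uniformly Lipschitz in $\delta$ along it, so the points added to a pool are uniformly separated. Each pool therefore changes finitely often. From then on, as under an exact attack, training is a subgradient method for a fixed sum of maxima of smooth functions.

On a large ball containing the run, this objective is Lipschitz and $\rho$-weakly convex for some $\rho$. By [5], the gradient of its Moreau envelope tends to zero along a subsequence when $\sum h_k=\infty$ and $\sum h_k^2<\infty$. The run therefore has a stationary limit point $\theta^*$. Weak convexity gives

$$\|\theta_{k+1}-\theta^*\|^2\le(1+2\rho h_k)\|\theta_k-\theta^*\|^2+Ch_k^2.$$

Start from a sufficiently late iterate that is sufficiently close to $\theta^*$. The run then stays in any prescribed neighborhood of $\theta^*$ while the step sizes accumulate to any prescribed total. This contradicts the phase inequality in the definition of cycling. ∎
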